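\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\En{\mathcal{E}}
\def\vol{\mathrm{vol}}

\title{Random walks and the age of information in gossip networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gossip networks in which every node is a source and broadcasts information about one source per time slot. The graph is fixed, undirected and connected, its links are equally reliable, and there is no interference. We show that random walks govern what memoryless (Bernoulli) relaying policies can achieve. Under every such policy, the average age at a node is at least the mean hitting time of that node by a continuous time random walk. On $N$ nodes of degree at most $\Delta$, a single policy comes within a factor $O(\Delta\log N)$ of this bound at all nodes simultaneously, and the logarithm cannot be removed. On infinite Cayley graphs we determine which nondecreasing functions of distance can bound the mean age up to a constant factor, both for Bernoulli policies and for fixed schedules. In this sense Bernoulli policies match arbitrary relaying policies if and only if the random walk is transient.
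\end{abstract}

\section{Introduction}
In a gossip network every node takes measurements, wants recent measurements from the other nodes, and relays on their behalf at a rate of one packet per time slot. Selen, Nazarathy, Andrew and Vu \cite{selen} modeled the resulting ages of information under {\em Bernoulli policies}, in which the source that a node reports on is drawn afresh in each slot from a fixed distribution. They computed the ages on lines, trees and stars, approximated them on large rings, and there optimized the share of slots that a node keeps for its own data. They proposed two further directions: other topologies, and objectives that favour nearby sources.

Both directions lead to the same question: {\em How fresh can the best Bernoulli policy keep a given network?} The question is hard for two reasons. Information travels along many routes at once, and a policy has $N^2$ parameters through which all sources compete for the same relays.

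We answer it in terms of random walks, for a fixed connected undirected graph whose links succeed independently with a common probability $\lambda$. Let $h_x$ be the mean time for a walk that crosses each link at rate one to reach $x$ from a uniformly chosen node. Theorem~\ref{thm:main} shows that the average age at $x$ is at least $h_x/\lambda$, even if the whole network works for $x$ alone. It also shows that one policy achieves $O(\Delta\log N)\,h_x/\lambda$ at every $x$, where $\Delta$ is the largest degree. On graphs of bounded degree, serving everybody therefore costs each node at most a logarithmic factor. On the square torus the factor $\log N$ in this bound is necessary (Theorem~\ref{thm:torus}).

In an infinite network the ages must grow with distance. For lattices and all other infinite Cayley graphs, Theorem~\ref{thm:inf} gives a necessary and sufficient condition on the rate of growth. For example, a Bernoulli policy on $\mathbb Z^2$ can keep the mean age at distance $r$ within $O(r^2\log^\gamma r)$ exactly when $\gamma>3$, whereas a fixed schedule can do so exactly when $\gamma>1$. On transient Cayley graphs, such as $\mathbb Z^3$, the gap disappears.

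Much of the later work on the age of gossip follows one source with prescribed rates \cite{yates,grid}; see the survey \cite{survey}. In that setting Maranzatto and Michelen \cite{mm} identify the age with a first-passage time and find its order on graphs of bounded degree. With several sources, Tripathi, Talak and Modiano \cite{ttm} optimize stationary randomized policies along given routes, and Farazi, Klein and Brown \cite{fkb} bound the ages of all-to-all schedules in finite networks. Here the routes are free and we optimize over all Bernoulli policies. To our knowledge, neither the hitting time law nor the conditions for infinite networks were known.

Several of our tools have older origins. Lemma~\ref{lem:res} adapts the resistance bound of Lyons, Pemantle and Peres \cite{lpp} to slotted broadcasts. Lemma~\ref{lem:back} combines hierarchical aggregation \cite{gmm} with a greedy choice of balls from facility location \cite{sta}, and its bound is an integral of majorizing measure type \cite{tal}. Lemma~\ref{lem:energy} turns edge lengths into test functions, in the spirit of \cite{klpt}, using a harmonic sum as in \cite{ckr}. The path counting in Lemma~\ref{lem:plane} is standard in percolation. For deterministic transport networks, square-root costs are known to be critical in two dimensions \cite{aldous,balister}.

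Section~\ref{sec:model} describes the model. Section~\ref{sec:finite} proves the hitting time law, and Section~\ref{sec:examples} examines its sharpness on trees, rings and tori. Section~\ref{sec:infinite} treats infinite networks.

\section{Modeling ages and walks}\label{sec:model}
The network is a connected undirected graph with node set $V$ and largest degree $\Delta$. We write $u\sim v$ for neighbours and $d(u,v)$ for the graph distance. In each slot, each node broadcasts its latest information about at most one source, possibly itself. Each neighbour receives the packet independently with probability $\lambda\in(0,1]$.

Let $A_{x,y}(n)$ be the age at time $n$ of the information that $x$ has about $y$. All ages start at $0$, and $A_{y,y}\equiv0$. For $x\ne y$, as in \cite{selen},
\[
A_{x,y}(n+1)=1+\min_v A_{v,y}(n),
\]
where $v$ ranges over $x$ and the neighbours from which $x$ receives a packet about $y$ in slot $n$. The {\em mean age} is
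\[
\bar A_{x,y}=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[A_{x,y}(t)].
\]
When there are $N<\infty$ nodes, the {\em average age at $x$} is $\bar A_x=N^{-1}\sum_y\bar A_{x,y}$.

Under a {\em Bernoulli policy}, the vector of all decisions is i.i.d.\ over slots and independent of the channel. Different nodes may be dependent within a slot. The {\em rate} $q_y(v)$ is the probability that $v$ broadcasts about $y$. Nonnegative rates belong to some Bernoulli policy exactly when the {\em load} $\sum_y q_y(v)$ of every node $v$ is at most $1$.

\subsection*{Passage times}
For $t<n$, we have $A_{x,y}(n)\le t$ exactly when packets about $y$ cross the links of some path from $y$ to $x$, one after another, during slots $n-t,\dots,n-1$. Under a Bernoulli policy it follows that $\bar A_{x,y}=\E[T]$, where the law of $T$ has two descriptions (compare \cite{mm}).

Going forward, let only $y$ be informed initially, and let a node become informed when it receives a packet about $y$ from an informed node. Then $T$ is the time at which $x$ is informed.

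Going backward, extend the slots to the infinite past and take a self-avoiding path $x=v_0,v_1,\dots,v_m$ with $q_y(v_j)>0$ for $j\ge1$. Let $X_1$ be the time back to the last packet about $y$ that crossed from $v_1$ to $v_0$. Let $X_2$ be the further time back to the last earlier crossing from $v_2$ to $v_1$, and so on. Along a fixed path these variables are independent and geometric on $\{1,2,\dots\}$, with parameters $\lambda q_y(v_j)$. Then $T$ is the least value of $\sum_jX_j$ over paths ending at $y$. In particular,
\begin{equation}\label{eq:path}
\bar A_{x,y}\le \frac{D_y(x)}{\lambda},\qquad\text{where}\quad D_y(x):=\inf_{x=v_0\sim\dots\sim v_m=y}\ \sum_{j=1}^m\frac1{q_y(v_j)} .
\end{equation}

\subsection*{Hitting times}
Let $2\le N<\infty$, and consider the continuous time walk that crosses each incident link at rate one. Let $H(y,x)$ be its mean time from $y$ to $x$, and set
\[
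h_x=\frac1N\sum_yH(y,x),\qquad \En(g)=\sum_{\text{links }uv}\big(g(u)-g(v)\big)^2 .
\]
The function $H=H(\cdot,x)$ satisfies $\sum_{u\sim v}(H(v)-H(u))=1$ for $v\neq x$. Multiplying by $g(v)-g(x)$ and summing gives
\[
\sum_v\big(g(v)-g(x)\big)=\sum_{\text{links }uv}\big(g(u)-g(v)\big)\big(H(u)-H(v)\big).
\]
Hence $\En(H)=Nh_x$ and, for every real function $g$,
\begin{equation}\label{eq:cs}
\Big|\sum_v\big(g(v)-g(x)\big)\Big|\le\sqrt{Nh_x\,\En(g)} .
\end{equation}
Taking $g$ to be the indicator of $x$ gives $(N-1)^2\le Nh_x\Delta$. Cauchy--Schwarz along a path gives $H(y)^2\le N\En(H)=N^2h_x$. Therefore
\begin{equation}\label{eq:range}
\frac14\le\frac{N}{4\Delta}\le h_x\le N^2 .
\end{equation}

\section{The hitting time law in finite networks}\label{sec:finite}
\begin{theorem}\label{thm:main}
Consider a connected network with $N\ge3$ nodes and largest degree $\Delta$.
\begin{enumerate}
\item[(a)] Every Bernoulli policy has $\bar A_x\ge h_x/\lambda$ for every node $x$.
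\item[(b)] There is a Bernoulli policy such that, for all nodes $x$ and $y$,
\[
\bar A_x\le \frac{C\Delta\ln N}{\lambda}\,h_x,\qquad
\bar A_{x,y}\le \frac{C\Delta\ln N}{\lambda}\Big(h_x+\sqrt{h_xh_y}\Big),
\]
where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

The policy in (b) is thus within a factor $O(\Delta\log N)$ of the best Bernoulli policy for every nonnegative weighted sum of the $\bar A_x$, and also for $\max_{x,y}\bar A_{x,y}$.

\subsection*{The lower bound}
\begin{lemma}\label{lem:res}
Under a Bernoulli policy on a finite network, for $x\neq y$ and every real function $g$,
\[
\lambda\bar A_{x,y}\ge 2\big(g(y)-g(x)\big)-\sum_vq_y(v)\sum_{u\sim v}\big(g(v)-g(u)\big)_+^2 .
\]
\end{lemma}
\begin{proof}
Call the right side $F(g)$. We may assume $\bar A_{x,y}<\infty$, so that all senders on some path from $y$ to $x$ have positive rates. In maximizing $F$ we may take $0=g(x)\le g(y)$. Truncating $g$ to $[0,g(y)]$ does not decrease $F$, and the path shows that the subtracted sum is at least a constant times $g(y)^2$. So $F$ has a global maximizer $g$ with $0=g(x)\le g\le g(y)$.

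The function $F$ is continuously differentiable. Differentiating in the direction $g$ gives $F(g)=g(y)$. For $0<s\le g(y)$, differentiating in the direction of the indicator of $\{g\ge s\}$ gives
\begin{equation}\label{eq:cut}
\sum_{v\sim u:\ g(v)\ge s>g(u)}q_y(v)\big(g(v)-g(u)\big)=1 .
\end{equation}
Now follow the minimum of $g$ over the informed nodes in the forward description. Suppose it equals $s>0$. It falls only when a packet crosses a link counted in \eqref{eq:cut}. For a given link this has probability at most $\lambda q_y(v)$, and the fall is at most $g(v)-g(u)$. So the expected fall per slot is at most $\lambda$. The minimum starts at $g(y)$ and has reached $0$ by time $T$. Hence $F(g)=g(y)\le\lambda\E[T]$.
\end{proof}

To prove Theorem~\ref{thm:main}(a), take $g=H(\cdot,x)$ for every source $y\ne x$ and add. Each load is at most $1$, and a link contributes only through its endpoint with the larger value of $g$. Therefore
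\[
\lambda N\bar A_x\ge 2Nh_x-\En(g)=Nh_x .
\]

\subsection*{Backbones}
For the upper bound we put a price on each relay, expressed as a length on its links, and give each source a cheap system of routes. We then bound the cost of these routes by hitting times, whatever the prices are.

Give the links of a finite connected graph lengths $\ell_e>0$. Let $\delta$ be the resulting distance and $B_\delta(x,r)$ its closed balls. For a strictly positive probability vector $\nu$ on the nodes, define
\begin{equation}\label{eq:g}
g_x(y)=\int_0^{\delta(x,y)}\frac{dr}{\sqrt{\nu(B_\delta(x,2r))}} .
\end{equation}

\begin{lemma}\label{lem:back}
For every node $y$ there are speeds $\sigma_e\ge0$ such that
\[
\sum_e\ell_e\sigma_e\le48\sum_x\nu_xg_x(y),
\]
and every node $x$ is joined to $y$ by a path along which $\sum_e\ell_e/\sigma_e\le48\,g_x(y)$.
\end{lemma}
\begin{proof}
For $i\ge0$, let $r_i(x)$ be the smaller of $\delta(x,y)$ and $\min\{r\ge0:\nu(B_\delta(x,r))\ge16^{-i}\}$. These radii are nonincreasing in $i$. Also $r_0(x)=\delta(x,y)$, and $r_I\equiv0$ for some $I$. If $r<r_i(x)$ then $4^i\le\nu(B_\delta(x,r))^{-1/2}$. Summing a geometric series gives
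\begin{equation}\label{eq:S}
S(x):=\sum_{i\ge0}4^ir_i(x)\le\frac43\int_0^{\delta(x,y)}\frac{dr}{\sqrt{\nu(B_\delta(x,r))}}\le\frac83\,g_x(y).
\end{equation}

For each $i\le I$, scan the nodes in order of increasing $r_i$, starting with $y$. Make $x$ an {\em $i$-centre} unless an earlier $i$-centre lies within $3r_i(x)$ of it. Then $y$ is the only $0$-centre and every node is an $I$-centre. Every $x$ has an $i$-centre $c'$ with $\delta(x,c')\le3r_i(x)$ and $r_i(c')\le r_i(x)$.

The balls $B_\delta(c,r_i(c))$ around the $i$-centres $c\ne y$ are disjoint. Each has $\nu$-measure at least $16^{-i}$, because $r_i(c)<\delta(c,y)$. Moreover,
\begin{equation}\label{eq:radii}
r_i(c)\le\tfrac32\,r_i(x)\qquad\text{for all }x\in B_\delta(c,r_i(c)).
\end{equation}
Otherwise the centre $c'$ of $x$ would precede $c$ and lie within $r_i(c)+3r_i(x)<3r_i(c)$ of it.

For $1\le i\le I$, join each $i$-centre $c$ to a nearest $(i-1)$-centre by a shortest path, and add $4^{-i}$ to the speed of each link on this path. Its length satisfies $L_i(y)=0$ and
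\begin{equation}\label{eq:L}
L_i(c)\le\delta(c,x)+3r_{i-1}(x)\qquad\text{for every node }x.
\end{equation}
For $c\ne y$ and $x\in B_\delta(c,r_i(c))$, this is at most $\frac92r_{i-1}(x)$ by \eqref{eq:radii}. Averaging over each of these disjoint balls gives
\[
\sum_e\ell_e\sigma_e=\sum_{i=1}^I4^{-i}\sum_cL_i(c)\le\frac92\sum_{i=1}^I4^i\sum_x\nu_xr_{i-1}(x)=18\sum_x\nu_xS(x).
\]

Finally, fix $x$ and follow the paths through the centres $x=c_I,c_{I-1},\dots,c_0=y$. Put $e_i=\delta(x,c_i)$. Then $e_I=0$, and \eqref{eq:L} gives $e_{i-1}\le2e_i+3r_{i-1}(x)$. So $U=\sum_i4^ie_i$ satisfies $U\le U/2+3S(x)$, that is, $U\le6S(x)$. Along this route,
\[
\sum_e\frac{\ell_e}{\sigma_e}\le\sum_{i=1}^I4^iL_i(c_i)\le U+12S(x)\le18S(x).
\]
Erasing loops only lowers the sum. Both claims now follow from \eqref{eq:S}.
\end{proof}

The functions $g_x$ that bound the cost of these routes also have small energy. This is what links gossip to the random walk.

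\begin{lemma}\label{lem:energy}
With $\nu_{\min}=\min_x\nu_x$, we have $\sum_x\nu_x\En(g_x)\le2\big(1+\ln(1/\nu_{\min})\big)\sum_e\ell_e^2$.
\end{lemma}
\begin{proof}
Take a link $e=uv$ with $\delta(x,u)\le\delta(x,v)$. The integrand in \eqref{eq:g} is nonincreasing, and $B_\delta(x,2\delta(x,u))$ contains $B_\delta(u,\delta(x,u))$. Hence
\[
\big(g_x(v)-g_x(u)\big)^2\le\frac{\ell_e^2}{\nu(B_\delta(u,\delta(x,u)))} .
\]
List the nodes as $x_1,x_2,\dots$ by increasing distance from $u$. Then
\[
\sum_x\frac{\nu_x}{\nu(B_\delta(u,\delta(x,u)))}\le\sum_k\frac{\nu_{x_k}}{\nu_{x_1}+\dots+\nu_{x_k}}\le1+\ln\frac1{\nu_{\min}} .
\]
Apply this at both ends of every link.
\end{proof}

\subsection*{One policy for all nodes}
We now prove Theorem~\ref{thm:main}(b). Write $\Lambda=\ln N$. Fix a probability vector $\alpha$ of prices on the nodes, and put $\ell_{uv}=(\alpha_u+\alpha_v+2/N)^{1/2}$. Then $\sum_e\ell_e^2\le2\Delta$.

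{\em Balancing the receivers.} For a probability vector $\beta$ on the nodes, set
\[
\nu_x=\frac{\bar h\,(\beta_x+1/N)}{2h_x},
\]
where $\bar h$ is chosen so that $\nu$ sums to one. Note that $\bar h=\sum_x\nu_xh_x$. By \eqref{eq:range}, $\nu_{\min}\ge1/(8N^3)$, so $1+\ln(1/\nu_{\min})\le8\Lambda$. The functions $\Phi_x(\beta)=\bar h\,\En(g_x)/h_x$ are continuous, and Lemma~\ref{lem:energy} gives
\[
\bar\Phi(\beta):=\sum_x\beta_x\Phi_x(\beta)\le2\sum_x\nu_x\En(g_x)\le64\Delta\Lambda .
\]
As in Nash's equilibrium argument, map $\beta$ to the probability vector proportional to $\beta_x+(\Phi_x-\bar\Phi)_+$. Brouwer's theorem gives a fixed point, at which
\[
(\Phi_x-\bar\Phi)_+=\beta_x\sum_z(\Phi_z-\bar\Phi)_+\qquad\text{for all }x.
\]
Some $x$ with $\beta_x>0$ has $\Phi_x\le\bar\Phi$, so the sum vanishes. For this $\beta$ we have $\En(g_x)\le64\Delta\Lambda h_x/\bar h$ for all $x$.

Put $M=(N\Delta\Lambda\bar h)^{1/2}$. Then \eqref{eq:cs} yields
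\begin{equation}\label{eq:Mg}
M\sum_yg_x(y)\le8N\Delta\Lambda h_x,\qquad Mg_x(y)\le8\Delta\Lambda\Big(h_x+\sqrt{h_xh_y}\Big).
\end{equation}
For the second bound, write $Ng_x(y)=\sum_v(g_x(v)-g_x(x))-\sum_v(g_x(v)-g_x(y))$ and apply \eqref{eq:cs} at both $x$ and $y$.

{\em Choosing the rates.} For each source $y$ take the speeds of Lemma~\ref{lem:back}, and set
\[
q_y(v)=\max_{e\ni v}\frac{\sigma_e}{M\ell_e}.
\]
Then $D_y(x)\le48Mg_x(y)$. Since $\alpha_u+\alpha_v\le\ell_{uv}^2$, we also have $\sum_v\alpha_vq_y(v)\le M^{-1}\sum_e\ell_e\sigma_e$. By \eqref{eq:Mg},
\[
\sum_v\alpha_v\sum_yq_y(v)\le\frac{48}{M}\sum_x\nu_x\sum_yg_x(y)\le384 .
\]
Move every rate to the nearest point of $[1/N,1/\Lambda]$. This raises each load by at most $1$, and each $D_y(x)$ by at most $N\Lambda\le4\Delta\Lambda h_x$. The $\alpha$-weighted load is now at most $400$, and for all $x,y,v$,
\begin{equation}\label{eq:Q}
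\frac1N\le q_y(v)\le\frac1\Lambda,\qquad
\sum_z\frac{D_z(x)}{N\Delta\Lambda h_x}\le400,\qquad
D_y(x)\le400\Delta\Lambda\Big(h_x+\sqrt{h_xh_y}\Big).
\end{equation}

{\em Balancing the relays.} The arrays of rates satisfying \eqref{eq:Q} form a compact set that does not depend on $\alpha$. For every $\alpha$, it contains an array whose $\alpha$-weighted load is at most $400$. By the minimax theorem, there is a random array in this set under which every node has expected load at most $400$.

Draw an independent copy of that array for each source $y$, and keep only its rates $q_y(\cdot)$. The first and last conditions in \eqref{eq:Q} still hold. Consider the $N$ loads and the $N$ sums in the middle condition. Each has mean at most $400$ and is a sum of independent terms. The terms lie in $[0,4/\Lambda]$, because $D_z(x)\le N^2$ and $\Delta h_x\ge N/4$. Since $e^t\le1+2t$ on $[0,1]$, any such sum $W$ satisfies
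\[
\mathbb P(W\ge812)\le e^{-812\Lambda/4}\,\E\big[e^{W\Lambda/4}\big]\le e^{(800-812)\Lambda/4}=N^{-3}.
\]
With positive probability, all $2N$ sums are therefore below $812$. Dividing the rates of such an outcome by $812$ gives a Bernoulli policy. By \eqref{eq:path} it satisfies Theorem~\ref{thm:main}(b) with $C=812^2$. \qed

\section{Structured examples}\label{sec:examples}
We next show that both sides of Theorem~\ref{thm:main} can be tight.

\subsection*{Trees and rings}
Root a tree at $x$, and let $n_v$ be the size of the subtree at $v$. Let each $v\ne x$ report on a uniformly chosen source in its subtree. The mean delay from $v$ to its parent is then $n_v/\lambda$, while the walk needs mean time $n_v$. So $\bar A_{x,y}=H(y,x)/\lambda$ for all $y$, and Theorem~\ref{thm:main}(a) holds with equality at $x$.

On a ring, $H(y,x)=k(N-k)/2$ with $k=d(x,y)$, so $h_x=(N^2-1)/12$. By \eqref{eq:path}, the uniform policy $q_y(v)=1/N$ has $\bar A_x\le N^2/(4\lambda)$. No Bernoulli policy improves on it by more than a factor $3+o(1)$ at any node.

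\subsection*{Two dimensions}
In two dimensions, a source needs fast routes near every receiver at every length scale, and all the scales are equally expensive. From now on $B(v,r)$ is the ball of graph radius $r$. The next lemma covers finite and infinite networks.

\begin{lemma}\label{lem:plane}
Suppose $|B(v,r)|\le\kappa r^2$ for all $v$ and all $r\ge1$. Let $R\ge2$, and let $S$ be a finite nonempty set of nodes at distance at least $R$ from $y$. For a Bernoulli policy, let $Q$ be the sum of $q_y(v)$ over the nodes $v$ within distance $R$ of $S$. Then, with $c=c(\Delta,\kappa)>0$,
\[
\frac1{|S|}\sum_{x\in S}\bar A_{x,y}\ge c\,\frac{|S|\ln^2R}{\lambda Q}.
\]
\end{lemma}
\begin{proof}
If $Q=0$ the ages are infinite, so let $Q>0$. We use the backward description. Put $\varepsilon=(6\Delta)^{-4}$, and call hop $j$ of a path {\em quick} if $X_j\le\varepsilon/(\lambda q_y(v_j))$. Along a fixed path the hops are quick independently, each with probability at most $\varepsilon$. Let $G_x$ be the event that, for every $m\ge1$, every path of $m$ hops from $x$ has fewer than $m/4$ quick hops. It fails with probability at most $\sum_{m\ge1}\Delta^m2^m\varepsilon^{m/4}=1/2$.

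Put $K=\lfloor\log_2R\rfloor$ and $\theta=32\kappa Q/(K|S|)$. For $x\in S$ and $1\le k\le K$, call $(x,k)$ {\em crowded} if more than $2^k/8$ nodes of $B(x,2^k)$ have $q_y(v)>2^k\theta$. A node lies in at most $\kappa4^k$ balls of radius $2^k$. With $v$ ranging over the nodes within $R$ of $S$, the number of crowded pairs is thus at most
\[
\sum_v\ \sum_{k:\,2^k<q_y(v)/\theta}8\kappa\,2^k\le\frac{16\kappa Q}{\theta}=\frac{K|S|}2 .
\]

Suppose that $G_x$ holds and $(x,k)$ is not crowded. A self-avoiding path from $x$ to $y$ has at least $2^K$ hops. Among its hops $2^{k-1}<j\le2^k$, fewer than $2^k/4$ are quick and at most $2^k/8$ have $q_y(v_j)>2^k\theta$. At least $2^k/8$ hops remain, and together they take time at least $\varepsilon/(8\lambda\theta)$. Different values of $k$ involve different hops. Averaging over $S$ therefore gives the lower bound $\frac12\cdot\frac K2\cdot\varepsilon/(8\lambda\theta)$, which has the claimed form.
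\end{proof}

\begin{theorem}\label{thm:torus}
On the square torus with $N=n^2$ nodes, the least value of $N^{-1}\sum_x\bar A_x$ over Bernoulli policies is $\Theta(N\ln^2N/\lambda)$. In particular, the factor $\ln N$ in Theorem~\ref{thm:main}(b) cannot be replaced by $o(\ln N)$.
\end{theorem}
\begin{proof}
On this graph $h_x=\Theta(N\ln N)$ \cite[Chapter~10]{lp}, so Theorem~\ref{thm:main}(b) gives the upper bound. For the lower bound let $n\ge8$. Apply Lemma~\ref{lem:plane} with $\kappa=5$, $R=\lfloor n/4\rfloor$, and $S$ the set of all nodes at distance at least $R$ from $y$. Then $|S|\ge N/2$ and $Q\le Q_y:=\sum_vq_y(v)$. Since $\sum_yQ_y\le N$, the average of $1/Q_y$ over sources is at least $1$. Averaging over $y$ completes the proof.
\end{proof}

\section{Age profiles in infinite networks}\label{sec:infinite}
We now let nearby sources matter more than distant ones. The network is the Cayley graph of an infinite group with a finite symmetric generating set, so $v$ is linked to $vs$ for each generator $s$. The lattices $\mathbb Z^d$ are examples. Write $o$ for the identity, $|x|=d(o,x)$, $B(r)=B(o,r)$ and $\vol(r)=|B(r)|$. Constants may now depend on the graph and on $\lambda$.

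We use the following consequence of the theorems of Gromov and Varopoulos \cite[Section~3]{woess}. Either $\vol(r)=\Theta(r)$, or $\vol(r)=\Theta(r^2)$, or $\vol(r)=\Omega(r^3)$. The random walk is transient exactly in the third case.

A {\em profile} is a nondecreasing function $f:\{1,2,\dots\}\to[1,\infty)$. A policy {\em attains} $f$ if there is a constant $C$ such that $\bar A_{x,y}\le Cf(d(x,y))$ for all $x\ne y$. A {\em schedule} is a policy whose decisions are all fixed in advance, so it uses no feedback. Policies are not required to respect the symmetry of the graph. Define a penalty $\pi(r)$ by the following table.
\[
\begin{array}{l|ccc}
&\vol(r)=\Theta(r)&\vol(r)=\Theta(r^2)&\text{transient}\\\hline
\text{Bernoulli policies}&r&\ln^2(r+1)&1\\
\text{schedules, }\lambda<1&\ln(r+1)&1&1\\
\text{schedules, }\lambda=1&1&1&1
\end{array}
\]

\begin{theorem}\label{thm:inf}
On an infinite Cayley graph, a class of policies in the table contains a policy attaining the profile $f$ if and only if
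\begin{equation}\label{eq:test}
\sum_{x\ne o}\frac{\pi(|x|)}{f(|x|)}<\infty .
\end{equation}
No policy, even a centralized one with feedback, attains $f$ unless \eqref{eq:test} holds with $\pi\equiv1$. Consequently, Bernoulli policies attain every attainable profile if and only if the random walk is transient.
\end{theorem}

The last statement follows from the others. In the two recurrent cases, the profiles $r^2$ and $r^2\ln^2(r+2)$ respectively are attained by a schedule but by no Bernoulli policy.

\subsection*{Necessity}
First take an arbitrary policy. Suppose $x$ receives $k_y$ packets about $y\neq x$ in the first $n$ slots. The ages $A_{x,y}(1),\dots,A_{x,y}(n)$ split into at most $k_y+1$ runs of consecutive positive integers, so their average is at least $n/(2(k_y+1))$. Also $\sum_yk_y\le\Delta n$. Apply Jensen's inequality, sum over a finite set of sources and let $n\to\infty$. This gives $\sum_{y\ne x}1/\bar A_{x,y}\le2\Delta$, which settles all cases with $\pi\equiv1$.

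Three entries of the table remain. Suppose that a policy of the relevant class attains $f$. We claim that there are constants $c>0$ and $b\in\{2,3,\dots\}$ with the following property. For every source $y$ and integer $R\ge2$, the nodes $v$ with $R\le d(v,y)\le(b+1)R$ together broadcast about $y$ at frequency at least
\begin{equation}\label{eq:annulus}
c\,\frac{\vol(R)\,\pi(R)}{f(bR)} .
\end{equation}
Frequency here means the expected number of broadcasts per slot during the first $n$ slots, for all sufficiently large $n$.

{\em Bernoulli policies, linear growth.} Let $Q_j$ be the total rate $q_y$ at distance $j$ from $y$. In the forward description, the largest distance of an informed node from $y$ grows in unit steps. It leaves $j$ with probability at most $Q_j$ per slot. For $d(x,y)=2R$ this gives
\[
\bar A_{x,y}\ge\sum_{R\le j<2R}\frac1{Q_j}\ge\frac{R^2}{\sum_{R\le j<2R}Q_j},
\]
which proves the claim with $b=2$.

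{\em Bernoulli policies, quadratic growth.} Choose $b$ so that $S=\{x:2R\le d(x,y)\le bR\}$ always has at least $R^2$ nodes, and apply Lemma~\ref{lem:plane}.

{\em Schedules, linear growth, $\lambda<1$.} Take $x$ with $d(x,y)=2R$, and put $w=\lceil8\bar A_{x,y}\rceil$. For $t>w$, let $m_j$ count the broadcasts about $y$ from distance $j$ during slots $t-w,\dots,t-1$. If $A_{x,y}(t)\le w$, then for each $j<2R$ one of these broadcasts was received. Hence
\[
\mathbb P\big(A_{x,y}(t)\le w\big)\le\prod_{R\le j<2R}\big(1-(1-\lambda)^{\Delta m_j}\big).
\]
Call $t$ {\em sparse} if $\sum_{R\le j<2R}m_j\le c_0R\ln R$, where $1/c_0=4\Delta\ln(1/(1-\lambda))$. At a sparse time, at least half of the factors are at most $1-R^{-1/2}$. The product is then at most $e^{-\sqrt R/2}\le1/2$, so $\E[A_{x,y}(t)]\ge4\bar A_{x,y}$. It follows that, for large $n$, at least $n/2$ times in $(w,n]$ are not sparse. Each broadcast is counted for at most $w$ times. So the frequency is at least $c_0R\ln R/(2w)$, and the claim holds with $b=2$.

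Now sum \eqref{eq:annulus} over $y\in B(L)$ and over $R=2,4,8,\dots$ with $(b+1)R\le L$. Every broadcast involved comes from $B(2L)$ and is counted a bounded number of times, so the total is $O(\vol(2L))$. In all three cases $\vol(2L)=O(\vol(L))$. Dividing by $\vol(L)$ and letting $L\to\infty$ gives
\[
\sum_{k\ge1}\frac{\vol(2^k)\,\pi(2^k)}{f(b2^k)}<\infty .
\]
Up to a constant, the $k$th term bounds the part of \eqref{eq:test} with $b2^k\le|x|<b2^{k+1}$. This proves necessity.

\subsection*{Sufficiency}
Assume \eqref{eq:test}, so that $f$ is unbounded. For each $k$ with $2^k\ge f(1)$, let $R_k$ be the largest $r$ with $f(r)\le2^k$. For every entry of the table,
\[
\vol(R)\,\pi(R)=O\Big(\sum_{1\le|x|\le R}\pi(|x|)\Big).
\]
This is clear if $\pi\equiv1$. Otherwise the growth is linear or quadratic. Then, for a small fixed $\eta$, half of $B(R)$ lies outside $B(\eta R)$, where $\pi(|x|)$ is comparable to $\pi(R)$. Exchanging the order of summation now gives
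\begin{equation}\label{eq:levels}
\sum_k2^{-k}\,\vol(R_k)\,\pi(R_k)<\infty .
\end{equation}
It suffices to achieve mean age $O(2^k)$ within distance $R_k$, for all $k$ at once. We design the broadcasts for the source $o$ and translate them. Whenever the design has $z$ report on $o$, each node $v$ reports on $vz^{-1}$.

{\em Bernoulli policies.} Apply Lemma~\ref{lem:back} to the graph induced on $B(R)$, with unit lengths, uniform $\nu$ and $y=o$. For $x\in B(R)$ and $0\le j\le R$, walk $j$ steps from $x$ towards $o$, stopping if $o$ is reached. The ball of radius $j$ around the endpoint lies in $B(R)$. Hence $B_\delta(x,2j)$ has at least $\vol(j)$ nodes, and
\[
g_x(o)\le\Gamma(R):=\sqrt{\vol(R)}\ \sum_{j=0}^{R-1}\frac1{\sqrt{\vol(j)}} .
\]
In each of the three growth cases, $\Gamma(R)^2=O(\vol(R)\pi(R))$. For $R=R_k$, give $z$ the rate $48\,\Gamma(R_k)2^{-k}\max_{e\ni z}\sigma_e$. Then $D_o(x)\le2^k$ on $B(R_k)$, and these rates sum to $O(2^{-k}\Gamma(R_k)^2)$. Add the rates over $k$. The total is finite by \eqref{eq:levels}, so we may normalize them to a probability vector $q$. The policy $q_y(v)=q(y^{-1}v)$ has unit loads and attains $f$ by \eqref{eq:path}.

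{\em Schedules.} We first build a list of $O(\vol(R)\pi(R))$ nodes with the following property. If they report on $o$ in the listed order, each $x\in B(R)$ obtains, with probability at least $1/2$, information sensed since the list began.

If $\lambda=1$, list $B(R)$ by increasing distance from $o$. If $\lambda<1$ and the growth is linear, use the same order and repeat each node $O(\ln(R+1))$ times. A union bound along a shortest path gives the property.

In the remaining case $\vol(r)=\Omega(r^2)$. Put $J=\lfloor\log_2R\rfloor$. For $0\le j\le J$, let $Z_j$ be a maximal subset of $B(R-2^j)$ whose balls of radius $2^j$ are disjoint. Then $|Z_j|\le\vol(R)/\vol(2^j)$, and every node of $B(R)$ is within $3\cdot2^j$ of $Z_j$. Set $Z_{-1}=B(R)$ and $Z_{J+1}=\{o\}$. For $j=J+1,\dots,0$ in turn, list the senders on a shortest path from $Z_j$ to each node of $Z_{j-1}$, repeating each sender $m(j+1)$ times. A given $x$ is missed with probability at most $\sum_j3\cdot2^j(1-\lambda)^{m(j+1)}$, which is at most $1/2$ for a large constant $m$. The list has length $O(\vol(R)\sum_j(j+1)2^{-j})=O(\vol(R))$.

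It remains to interleave the lists. Let $L_k$ be the length of the list for $R_k$. By \eqref{eq:levels}, $W=\sum_k2^{-k}L_k$ is finite. Let $P_k$ be the least power of two that is at least $W2^k/L_k$. Then $\sum_k1/P_k\le1$, so there is a binary prefix code with word lengths $\log_2P_k$. Reading its words as the lowest binary digits of the slot number gives disjoint arithmetic progressions with differences $P_k$. Run list $k$ cyclically on the $k$th progression. A cycle lasts $P_kL_k\le2W2^k$ slots. For a given receiver within distance $R_k$, the cycles succeed independently with probability at least $1/2$. Its mean age is therefore $O(2^k)$, which completes the proof of Theorem~\ref{thm:inf}. \qed

\section{Conclusion}
On a fixed undirected network of bounded degree with equally reliable links, mean hitting times give the best average ages of Bernoulli gossip up to a logarithmic factor, at all nodes together. On infinite Cayley graphs, the convergence of one series decides which age profiles these policies attain. They lose nothing in order of magnitude exactly when the random walk is transient.

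Our policies are designed with knowledge of the graph, and Theorem~\ref{thm:main}(b) is an existence result whose constant we have not tried to optimize. It would be useful to find a local rule that reaches the same bound. Other open problems are to replace the factor $\Delta$ by a quantity suited to dense networks, and to allow for interference and unequal links.

\end{document}
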